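# A Short Convergence Proof for Context-aware Constrained Reinforcement Learning with an Inexact Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The context-aware constrained reinforcement learning (CACRL) algorithm of Wang and Liu updates its policy by constrained stochastic successive convex approximation (CSSCA). Its convergence theorem asserts that every limit point satisfying the Slater condition is a Karush–Kuhn–Tucker (KKT) point, up to an error proportional to the critic error $\epsilon$. We show that this statement is false as printed, and give a short, self-contained proof of a corrected one. Every such point has KKT error $O(\epsilon+\sqrt\Omega)$, where $\Omega$ is the asymptotic oscillation of the objective and the constraint violation. Under a Sard condition, $\Omega\to0$ as $\epsilon\to0$. Neither a feasible initial point nor a small initial step is needed. Counterexamples show that the term $\sqrt\Omega$ is sharp and that the Sard condition cannot simply be dropped.

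## I. Introduction

Power scheduling for extended reality traffic must save energy while keeping each user's packet dropout rate below a threshold. Wang and Liu [1] treat this task as a constrained Markov decision process (CMDP) and solve it with CACRL. Their Theorem 1 states that limit points satisfying the Slater condition meet the KKT conditions up to an error $\epsilon_Q$ of the order of the critic error.

The proof in [1] derives a finite-time rate and an asymptotic consistency property for the surrogate functions, and refers to [3], [4] for the rest. That line of analysis originates in [2], which first proves feasibility of the limit points by contradiction and then shows that they solve limiting surrogate problems. The recent work [5] invokes the same argument. However, [2] assumes vanishing gradient errors, whereas an inexact critic leaves a persistent bias.

Persistent bias is better understood without constraints. Tadić and Doucet [6] bound both the limiting gradient and the oscillation of the objective, with the square-root relation that appears below. Bolte et al. [7] use two ideas that we borrow: regular values cannot be crossed upward, and a time window with little descent contains a nearly critical point. Using a penalty function only in the analysis follows Facchinei et al. [8]. The main contributions are as follows:

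- **A direct proof:** The KKT bound comes from summing one descent inequality over one time window near the limit point. It needs no separate feasibility argument, continuity of the subproblem solution, convergence rate, or limiting differential equation.
- **Fewer algorithmic requirements:** The initial point and step are arbitrary, and the Slater condition is used only at the limit point under study.
- **Necessary corrections:** The printed theorem cannot be proved, because it is false. We recover its linear bound whenever the objective and the violation converge. Each of our three changes to the conclusion is justified by a counterexample.

## II. System Model and Problem Formulation

As in the analysis of [1], context inference is taken to be exact. The augmented state $s$ then follows a stationary CMDP. Let $x=(s,a,s')$ denote a transition and $C'_0(x),\dots,C'_K(x)$ the costs, with the thresholds subtracted. Write $\mathbb E_\theta$ for the stationary expectation under the policy $\pi_\theta$. The problem is

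$$\min_{\theta\in\Theta}f_0(\theta)\quad\text{s.t. } f_k(\theta)\le0,\ k=1,\dots,K,\qquad f_k(\theta)=\mathbb E_\theta[C'_k].$$

Reward reshaping adds terms $V_k(s')-V_k(s)$ of stationary mean zero. They leave $f_k$ unchanged, and we include them in $C'_k$.

Let $v=\max\{0,f_1,\dots,f_K\}$, and let $\Pi$ be the projection onto $\Theta$. For $\lambda\in\mathbb R^K_+$, put $L=f_0+\sum_k\lambda_kf_k$ and define the KKT error

$$\operatorname{Res}(\theta,\lambda)=\max\Big\{\|\theta-\Pi(\theta-\nabla L(\theta))\|,\ v(\theta),\ \sum_k\lambda_k|f_k(\theta)|\Big\}.$$

*Remark 1:* The theorem in [1] uses $\|\nabla L\|$ as the first entry, which fails on the boundary of $\Theta$ (Section V-A). The two entries coincide whenever $\operatorname{Res}$ is smaller than the distance from $\theta$ to the boundary, since the projection is then inactive.

## III. The CACRL Algorithm

### A. The Actor Step

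Iteration $i$ forms the surrogates

$$\bar f_{k,i}(\theta)=\hat f_{k,i}+\hat g_{k,i}^\top(\theta-\theta_i)+\zeta_k\|\theta-\theta_i\|^2,\qquad \zeta:=\min_k\zeta_k>0.$$

The *objective update* takes $\bar\theta_i$ to minimize $\bar f_{0,i}$ over $\Theta$, subject to $\bar f_{k,i}\le0$ for $k\ge1$. If this problem is infeasible, the *feasible update* minimizes $\max_{k\ge1}\bar f_{k,i}$ instead. Then

$$\theta_{i+1}=\theta_i+\mu_id_i,\qquad d_i=\bar\theta_i-\theta_i.$$

### B. The Critic Step

Let $\psi_\theta=\nabla_\theta\log\pi_\theta(a|s)$ and

$$Q_k^\theta(s,a)=\sum_{l\ge0}\big(\mathbb E[C'_k(x_l)\mid s_0=s,a_0=a]-f_k(\theta)\big),$$

where later actions follow $\pi_\theta$. The policy gradient theorem [9] states that $\nabla f_k(\theta)=\mathbb E_\theta[Q_k^\theta\psi_\theta]$.

Let $\hat{\mathbb E}_i$ be the average over the next $B$ transitions, drawn under $\pi_{\theta_i}$, and let $Q_{k,i}$ be the current critic. With the step indices of [1] aligned, the estimates are

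$$\hat f_{k,i+1}=(1-\eta_i)\hat f_{k,i}+\eta_i\hat{\mathbb E}_i[C'_k],\qquad \hat g_{k,i+1}=(1-\eta_i)\hat g_{k,i}+\eta_i\hat{\mathbb E}_i[Q_{k,i}\psi_{\theta_i}].$$

The critic may depend on the current batch. It enters the analysis only through its asymptotic error

$$\epsilon=\sup_\theta\|\psi_\theta\|_\infty\cdot\limsup_i\max_k\|Q_{k,i}-Q_k^{\theta_i}\|_\infty,$$

which we may assume finite.

*Remark 2:* In [1], the reference series has $\hat f_{k,i}$ in place of $f_k(\theta_i)$. It diverges unless the two agree, so we use $Q_k^{\theta_i}$. The claim that larger networks and more temporal-difference (TD) updates make the critic error small is quoted in [1] from [10]. We neither use nor reprove it.

## IV. Theoretical Analyses of Algorithm Convergence

### A. Key Assumptions

**Assumption 1** *(Problem structure).*

1. $\Theta\subset\mathbb R^n$ is compact and convex, with diameter at most $D>0$.
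2. The costs are bounded, and each $\nabla f_k$ is Lipschitz.
3. $\pi_\theta(\cdot|s)$ is Lipschitz in $\theta$ in total variation, uniformly in $s$. The score $\psi_\theta$ is bounded and is continuous in $\theta$ in the supremum norm.
4. For some $\rho\in(0,1)$, under every fixed policy $\pi_\theta$ the state law at time $t$ is within $O(\rho^t)$ of stationarity in total variation, uniformly in $\theta$ and the initial state.

**Assumption 2** *(Step sizes).* The deterministic steps $\mu_i,\eta_i\in(0,1]$ satisfy $\sum\mu_i=\infty$, $\sum\eta_i^2<\infty$ and $\mu_i/\eta_i\to0$.

These conditions come from Assumptions 1–2 of [1], except that the regularity of the score is implicit there. That paper uses bounded gradient samples in its Appendix A and takes network gradients to be bounded and Lipschitz.

A limit point $\theta^*=\lim_j\theta_{i_j}$ has *Slater margin* $\sigma>0$ if some $y\in\Theta$ satisfies $\limsup_j\bar f_{k,i_j}(y)\le-\sigma$ for all $k\ge1$. The Slater condition, as defined in [2], provides such a margin.

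Let $\mathcal X$ be the set of $\theta\in\Theta$ for which there are weights $\alpha_0,\dots,\alpha_K\ge0$, of sum one, with

$$\theta=\Pi\Big(\theta-\sum_{k=0}^K\alpha_k\nabla f_k(\theta)\Big),\quad \alpha_0v(\theta)=0,\quad \alpha_k\big(f_k(\theta)-v(\theta)\big)=0\ \ (k\ge1).\tag{1}$$

These are the Fritz John points and the infeasible stationary points of $v$. The *Sard condition* says that neither $v(\mathcal X)$ nor $f_0(\mathcal X\cap\{v=0\})$ contains an interval of positive length. It is not assumed in [1], and we use it only in part 2 of Theorem 1.

### B. Convergence Analyses

**Lemma 1** *(Consistency of the estimates).* Almost surely, for every $k$,

$$\hat f_{k,i}-f_k(\theta_i)\to0,\qquad\limsup_i\|\hat g_{k,i}-\nabla f_k(\theta_i)\|\le\epsilon.\tag{2}$$

*Proof:* See Appendix A. ∎

The rest of the analysis is deterministic. Call any sequence of actor steps whose estimates satisfy (2) an *$\epsilon$-run*.

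**Lemma 2** *(One-step bounds).* Along an $\epsilon$-run, for $k=0,\dots,K$,

$$f_k(\theta_{i+1})\le(1-\mu_i)f_k(\theta_i)+\mu_i\Big(\bar f_{k,i}(\bar\theta_i)-\frac\zeta2\|d_i\|^2+\frac{\epsilon^2}{2\zeta}+o(1)\Big).\tag{3}$$

Moreover, $\bar\theta_i$ satisfies (1) for the surrogate problem, and

$$\begin{aligned}v(\theta_{i+1})>v(\theta_i)&\ \Longrightarrow\ \zeta\|d_i\|^2\le\epsilon^2/\zeta+o(1),\\ f_0(\theta_{i+1})>f_0(\theta_i)&\ \Longrightarrow\ \zeta\|d_i\|^2\le v(\theta_i)+\epsilon^2/\zeta+o(1).\end{aligned}\tag{4}$$

*Proof:* See Appendix B. ∎

Write $\operatorname{osc}=\limsup_i-\liminf_i$ and $\Omega=\operatorname{osc}f_0(\theta_i)+\operatorname{osc}v(\theta_i)$.

**Theorem 1** *(Global convergence).* Let Assumptions 1–2 hold, with any $\theta_0\in\Theta$. There are constants $C_\sigma$, depending only on $\sigma$, the problem and the $\zeta_k$, such that the following holds almost surely.

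1. Every limit point $\theta^*$ with Slater margin $\sigma$ has multipliers $\lambda\ge0$ with $\|\lambda\|_1\le C_\sigma$ and
$$\operatorname{Res}(\theta^*,\lambda)\le\epsilon_Q:=C_\sigma\big(\epsilon+\sqrt\Omega\big).$$
In particular, $\epsilon_Q=C_\sigma\epsilon$ if $f_0(\theta_i)$ and $v(\theta_i)$ converge.
2. Under the Sard condition, $\Omega\le\Phi_\sigma(\epsilon)$ whenever such a limit point exists. Here $\Phi_\sigma$ is deterministic and $\lim_{t\downarrow0}\Phi_\sigma(t)=\Phi_\sigma(0)=0$. Thus $\epsilon_Q\to0$ with the critic error, and $\theta^*$ is an exact KKT point if $\epsilon=0$.

*Proof of part 1:* Let $C$ denote constants with the same dependence as $C_\sigma$, and put $\delta=\epsilon+\sqrt\Omega$. Since $\operatorname{Res}(\cdot,0)$ is bounded, we may assume $\delta\le\sigma/(8D)$.

*Step 1: Multipliers near $\theta^*$.* By (2), $\bar f_{k,i}(y)$ is within $\epsilon D+o(1)$ of

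$$f_k(\theta_i)+\nabla f_k(\theta_i)^\top(y-\theta_i)+\zeta_k\|y-\theta_i\|^2.$$

This expression is Lipschitz in $\theta_i$, uniformly in $y$. Compare it with its values at the indices $i_j$, using $2\epsilon D\le\sigma/4$. We obtain a constant $r>0$ such that $\bar f_{k,i}(y)\le-\sigma/2$ for all $k\ge1$ and all large $i$ with $\|\theta_i-\theta^*\|\le r$.

At these indices the objective update is used. Convex duality gives $\lambda_i\ge0$ such that $\bar\theta_i$ minimizes $\bar f_{0,i}+\sum_k\lambda_{k,i}\bar f_{k,i}$ over $\Theta$, with minimum value $\bar f_{0,i}(\bar\theta_i)$. Evaluating this Lagrangian at $y$ gives

$$\frac\sigma2\|\lambda_i\|_1\le\bar f_{0,i}(y)-\bar f_{0,i}(\bar\theta_i)\le C,$$

so $\|\lambda_i\|_1\le\Lambda$ for a constant $\Lambda$. Evaluating it at $\theta_i$, and using $f_k\le2v-|f_k|$, gives

$$\bar f_{0,i}(\bar\theta_i)\le f_0(\theta_i)+2\Lambda v(\theta_i)-\sum_k\lambda_{k,i}|f_k(\theta_i)|+o(1).\tag{5}$$

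*Step 2: Descent.* At the same indices, $\bar f_{k,i}(\bar\theta_i)\le0$ for $k\ge1$. Hence (3) yields

$$v(\theta_{i+1})\le(1-\mu_i)v(\theta_i)+\mu_i\big(\epsilon^2/(2\zeta)+o(1)\big).\tag{6}$$

Insert (5) into (3) for $k=0$, and add $2\Lambda+1$ times (6). With $W=f_0+(2\Lambda+1)v$, the result is

$$W(\theta_{i+1})\le W(\theta_i)-\mu_i\big(R_i-C\epsilon^2-o(1)\big),\tag{7}$$

where

$$R_i=\frac\zeta2\|d_i\|^2+v(\theta_i)+\sum_k\lambda_{k,i}|f_k(\theta_i)|.$$

*Step 3: Summation over a window.* Let $I_j$ be the shortest block of consecutive indices starting at $i_j$ with $\sum_{I_j}\mu_i\ge\tau:=r/(2D)$. This sum tends to $\tau$. For large $j$, every iterate in the block lies within $r$ of $\theta^*$. Summing (7) therefore gives, as $j\to\infty$,

$$\sum_{i\in I_j}\mu_iR_i\le(2\Lambda+1)\Omega+C\epsilon^2+o(1)\le C\delta^2+o(1).$$

Some $l=l_j\in I_j$ thus has $R_l\le C\delta^2+o(1)$. By Cauchy–Schwarz,

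$$\|\theta_l-\theta^*\|\le\sum_{i\in I_j}\mu_i\|d_i\|+o(1)\le C\delta+o(1).$$

These two bounds make the last two entries of $\operatorname{Res}(\theta^*,\lambda_l)$ at most $C\delta+o(1)$. For the first entry, set $\lambda_{0,l}=1$ and write the optimality of $\bar\theta_l$ as

$$\bar\theta_l=\Pi\Big(\bar\theta_l-\sum_{k=0}^K\lambda_{k,l}(\hat g_{k,l}+2\zeta_kd_l)\Big).$$

Replace $\bar\theta_l$ by $\theta^*$, and $\hat g_{k,l}+2\zeta_kd_l$ by $\nabla f_k(\theta^*)$. Since $\Pi$ is nonexpansive, each side changes by at most $C\delta+o(1)$. Any limit point $\lambda$ of the bounded sequence $\lambda_{l_j}$ now has the required properties. ∎

*Proof of part 2:* Let $\Phi_\sigma(t)$ be the supremum of $\Omega$ over all $t$-runs having a limit point of margin $\sigma$, or zero if there are none. This function is nondecreasing. It suffices to take such runs with errors $\epsilon_m\to0$ and show that their oscillations tend to zero.

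Suppose $\operatorname{osc}v$ does not tend to zero. Along a subsequence of runs, the intervals $(\liminf v,\limsup v)$ contain a common open interval. Choose $c$ in it with $c\notin v(\mathcal X)$. Each run has infinitely many indices with $v(\theta_i)\le c<v(\theta_{i+1})$. In run $m$, choose one so late that $\mu_i$ and the vanishing terms in (2) and (4) are below $1/m$.

By (4), the chosen directions $d_i$ tend to zero as $m\to\infty$, and so do the estimation errors. Pass to a subsequence on which the chosen iterates and their weights $\alpha$ converge. The surrogate version of (1) then gives in the limit a point of $\mathcal X$ with $v=c$, a contradiction.

Next, (6) requires only $\epsilon_m\le\sigma/(8D)$. Summing it over $I_j$ and letting $j\to\infty$ gives

$$\tau\liminf_iv(\theta_i)\le\operatorname{osc}v+\tau\epsilon_m^2/(2\zeta).$$

Hence $\limsup_iv(\theta_i)\to0$ as $m\to\infty$.

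Finally, repeat the crossing argument for $f_0$, at a level $c\notin f_0(\mathcal X\cap\{v=0\})$. At sufficiently late crossings we now have $v(\theta_i)\to0$, so (4) again gives $d_i\to0$. The limit is a feasible point of $\mathcal X$ with $f_0=c$, a contradiction. ∎

*Remark 3:* Suppose $\Theta$ is a polytope and the $f_k$ are $C^{n+K}$. Then the Sard condition holds for almost every common shift of the thresholds. To see this, take $\theta\in\mathcal X$, let $F$ be the relatively open face containing it, and put $I=\{k\ge1:\alpha_k>0\}$.

- If $\alpha_0>0$, then $v(\theta)=0$, and $f_0(\theta)$ is a critical value of $f_0+\sum_I\lambda_kf_k$ on $F\times\mathbb R^I$.
- If $\alpha_0=0$, then $v(\theta)$ is a critical value of $\sum_I\alpha_kf_k$ on $F\times\{\sum_I\alpha_k=1\}$.

Sard's theorem [11] says that a real $C^d$ function on a $d$-dimensional manifold has a null set of critical values. Both families of values are therefore null. A threshold shift translates the second family, so almost every shift removes zero from it. Every feasible point of $\mathcal X$ then falls under the first case.

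## V. Counterexamples

All three examples use one CMDP. Given $\Theta$ and a function $f_0$ with Lipschitz gradient, choose $\kappa>0$ so that $\kappa|f_0|\le1/2$ and $\kappa\|\theta\|\le1/2$ on $\Theta$. The action $(a_0,a)\in\{\pm1\}\times\{\pm1\}^n$ has independent entries, with means $\kappa f_0(\theta)$ and $\kappa\theta$. The state $(s_0,s)$ is the previous action, and $C'_0=a_0/\kappa$. For continuous spaces, one can read each sign from a coordinate in $[-1,1]$ with piecewise constant density.

Assumption 1 holds, and

$$Q_0^\theta=a_0/\kappa-f_0(\theta),\qquad\mathbb E_\theta[a_0\psi_\theta]=\kappa\nabla f_0,\qquad\mathbb E_\theta[\psi_\theta a^\top]=\kappa\mathbf I.$$

Take one constraint, $C'_1\equiv-1-D^2$, with exact initial estimates and exact critic. Set $\zeta_0=1/2$ and $\zeta_1=1$. Every point is then feasible, every limit point has Slater margin one, and $\bar\theta_i=\Pi(\theta_i-\hat g_{0,i})$. Use $\eta_i=(i+1)^{-0.6}$ and $\mu_i=\mu_0(i+1)^{-0.7}$, which are admissible in [1].

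### A. Impact of the Boundary

Let $\Theta=[0,1]$ and $f_0(\theta)=\theta$, with the fixed critic $a_0/\kappa$. By (8) in Appendix A, $\hat g_{0,i}\to1$. Hence $\theta_i\to0$ and $\epsilon=0$, yet $\nabla L=1$ for every $\lambda$. The KKT error must therefore account for the boundary.

### B. Impact of a Persistent Critic Error

The linear bound also fails at interior points. Let $\Theta$ be the disc of radius two in $\mathbb R^2$, with polar angle $\varphi$. Put $u=(\|\theta\|-1)_+$, $w=1-\cos\varphi$, and

$$f_0=u^4(1+\Psi/10),\qquad\Psi=-\frac{\sin\varphi}{\sqrt{w+u^4}},$$

with $f_0=0$ where $u=0$. We have $|\Psi|\le\sqrt2$ and

$$u\,\partial_u\Psi=-\frac{2u^4\Psi}{w+u^4},\qquad\partial_\varphi\Psi=\frac{w^2/2+u^4w-u^4}{(w+u^4)^{3/2}}\le\sqrt2.$$

Consequently,

$$3u^3\le\partial_uf_0\le5u^3,\qquad\partial_\varphi f_0\le u^4,\qquad\partial_\varphi f_0\big|_{\varphi=0}=-u^2/10.$$

Derivatives of $\Psi$ of order $j\le2$ in the variables $(\varphi,u^2)$ are $O(u^{-2j})$, so $\nabla f_0$ is Lipschitz. The set $\mathcal X$ is the unit disc, on which $f_0=0$, so the Sard condition holds.

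Let $\mathbf J$ be rotation by $\pi/2$. For small $\beta>0$, use the fixed critic

$$Q=a_0/\kappa-\beta\,a^\top(\mathbf I+\mathbf J)s/\kappa^2.$$

On the annulus $1/2\le\|\theta\|\le1+\beta^{1/3}$, (8) gives

$$d_i=-\nabla f_0(\theta_i)+\beta(\mathbf I+\mathbf J)\theta_i+o(1).$$

The tangential component of this drift is at least $\beta/4$. Its radial component is at least $\beta/4$ where $u\le\beta^{1/3}/2$, and at most $-\beta$ on the outer circle. Once the steps are small and the error term stays below $\beta/8$, a run in the annulus remains there. It circles forever, with $\liminf u\ge\beta^{1/3}/2$.

This happens with probability at least $1/2$ from $\theta_0=(3/4,0)$, for every sufficiently small $\mu_0$. Indeed, the bounds in Appendix A are uniform in $\mu_0\le1$, with Doob's inequality controlling the martingale tails. So with probability at least $1/2$, the error stays below $\beta/8$ from an index $N$ independent of $\mu_0$. For $\mu_0\le1/(16N)$, the point $\theta_N$ is still in the annulus.

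Such a run has an interior limit point with $\varphi=0$ and

$$\|\nabla L\|\ge\beta^{2/3}/80,\qquad\text{while}\qquad\epsilon=O(\beta),\quad\Omega=O(\beta^{4/3}).$$

The problem does not depend on $\beta$. Hence no bound $O(\epsilon)$ is possible, nor any bound $O(\epsilon+\Omega^p)$ with $p>1/2$.

### C. Impact of the Sard Condition

This example realizes in CACRL the noncritical chain recurrence of gradient flows described by Hurley [12]. Whitney's theorem [13] provides a $C^2$ function $h$ on $\mathbb R^3$ and an arc $\Gamma$ from $p$ to $q$, with $\nabla h=0$ on $\Gamma$, $h(p)=0$ and $h(q)=1$. Let

$$f_0(z,t)=h(z)(1+\cos t).$$

Gradient descent along $\{q\}\times(0,\pi)$ leads from $(q,0)$ to $(q,\pi)$. The sets $\Gamma\times\{\pi\}$, $\{p\}\times[0,\pi]$ and $\Gamma\times\{0\}$ form a return arc of critical points.

Define a deterministic sequence $\gamma_i$ in laps. Lap $m$ starts at $(q,1/m)$ and takes gradient steps with step sizes $\mu_i$ until $t\ge\pi-1/m$. It then returns to $(q,1/(m+1))$ along a polygonal path within $1/m$ of the return arc, in steps of length at most $\mu_i/m$. Each lap can be completed because $\sum\mu_i=\infty$. Thus

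$$\gamma_{i+1}=\gamma_i-\mu_i\big(\nabla f_0(\gamma_i)+o(1)\big).$$

Let $\Theta$ be a ball containing the unit neighborhoods of all points $\gamma_i$ and $\gamma_i-\nabla f_0(\gamma_i)$. Put $\bar g_i=\nabla f_0(\gamma_i)+\theta_i-\gamma_i$, and use the critic

$$Q_{0,i}=Q_0^{\theta_i}+a^\top\big(\bar g_i-\nabla f_0(\theta_i)\big)/\kappa.$$

The gradient sample is bounded and has conditional mean $\bar g_i$, and $\bar g_{i+1}-\bar g_i=O(\mu_i)$. By the averaging fact in Appendix A, $\hat g_{0,i}-\bar g_i\to0$ almost surely. Hence $\bar\theta_i=\gamma_i-\nabla f_0(\gamma_i)+o(1)$, and

$$\theta_{i+1}-\gamma_{i+1}=(1-\mu_i)(\theta_i-\gamma_i)+o(\mu_i).$$

It follows that $\theta_i-\gamma_i\to0$ and $\epsilon=0$. Nevertheless, for every $\mu_0$, the interior point $(q,\pi/2)$ is a limit point with $\|\nabla L\|=1$.

*Remark 4:* The first two critics have no trainable weights, so they are consistent with the TD updates of [1]. The third is not claimed to arise from TD learning. It shows that critic accuracy, the only property of the critic used in the proof of [1], does not suffice for part 2.

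## VI. Conclusion

One local descent inequality bounds the KKT error of every Slater limit point of CACRL by $O(\epsilon+\sqrt\Omega)$. This gives the linear bound claimed in [1] when the objective and the violation converge, and a bound that vanishes with the critic error under the Sard condition. The linear bound does not hold in general.

## Appendix A: Proof of Lemma 1

Tracking by recursive averages goes back to Ruszczyński [14]. Freezing the policy is also used in [1], [4], and the martingale splitting below is standard for mixingales [15]. Here a fixed lag suffices, so no rate is needed.

*Averaging fact.* If $e_{i+1}=(1-\eta_i)e_i+\eta_i(\xi_i+b'_i)$ and $\sum\eta_i\xi_i$ converges, then $\limsup\|e_i\|\le\limsup\|b'_i\|$.

Indeed, the tails $T_i=\sum_{j\ge i}\eta_j\xi_j$ tend to zero, and

$$e_{i+1}+T_{i+1}=(1-\eta_i)(e_i+T_i)+\eta_i(b'_i+T_i).$$

Assumption 2 implies $\sum\eta_i=\infty$, so iterating these convex combinations proves the fact.

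Now let $h_\theta(x)$ be bounded and continuous in $\theta$ in the supremum norm, with $\bar h(\theta)=\mathbb E_\theta[h_\theta]$ Lipschitz. We claim that, almost surely,

$$z_{i+1}=(1-\eta_i)z_i+\eta_i\big(\hat{\mathbb E}_i[h_{\theta_i}]+b_i\big)\ \Longrightarrow\ \limsup\|z_i-\bar h(\theta_i)\|\le\limsup\|b_i\|.\tag{8}$$

Let $\mathcal F_i$ be the history before batch $i$, and put $w_i=\hat{\mathbb E}_i[h_{\theta_i}]-\bar h(\theta_i)$. Fix $m$. For $i\ge m$, set

$$\xi_i=w_i-\mathbb E[w_i|\mathcal F_{i-m}]=\sum_{l=0}^m\big(\mathbb E[w_i|\mathcal F_{i+1-l}]-\mathbb E[w_i|\mathcal F_{i-l}]\big).$$

For each $l$, the summands form a bounded martingale difference sequence. Since $\sum\eta_i^2<\infty$, the series $\sum\eta_i\xi_i$ converges almost surely.

Between batches $i-m$ and $i$, the parameter moves by at most $D\sum_{j=i-m}^{i-1}\mu_j=o(1)$. Couple these $(m+1)B$ transitions, one at a time, with those of the frozen policy $\pi_{\theta_{i-m}}$. By Assumption 1-3), they differ with conditional probability $o(1)$. Uniform continuity of $h$ and $\bar h$, followed by Assumption 1-4), gives

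$$\|\mathbb E[w_i|\mathcal F_{i-m}]\|\le C\rho^m+o(1),$$

with $C$ independent of $m$. Apply the averaging fact to $e_i=z_i-\bar h(\theta_i)$, with

$$b'_i=b_i+\mathbb E[w_i|\mathcal F_{i-m}]+\big(\bar h(\theta_i)-\bar h(\theta_{i+1})\big)/\eta_i.$$

The last term is $O(\mu_i/\eta_i)=o(1)$. Letting $m\to\infty$ proves (8).

Taking $h_\theta=C'_k$ and $b_i=0$ gives the first half of (2). For the second half, the series defining $Q_k^\theta$ converges uniformly by Assumption 1-4). Each term is continuous in $\theta$ in the supremum norm, by the same coupling. Hence (8) applies with

$$h_\theta=Q_k^\theta\psi_\theta,\qquad\bar h=\nabla f_k,\qquad b_i=\hat{\mathbb E}_i[(Q_{k,i}-Q_k^{\theta_i})\psi_{\theta_i}],$$

and $\limsup\|b_i\|\le\epsilon$. ∎

## Appendix B: Proof of Lemma 2

Since $\nabla f_k$ is Lipschitz, $f_k(\theta_{i+1})\le f_k(\theta_i)+\mu_i\nabla f_k(\theta_i)^\top d_i+O(\mu_i^2)$. By (2),

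$$f_k(\theta_i)+\nabla f_k(\theta_i)^\top d_i\le\bar f_{k,i}(\bar\theta_i)-\zeta\|d_i\|^2+\epsilon\|d_i\|+o(1).$$

The inequality $\epsilon\|d_i\|\le\frac\zeta2\|d_i\|^2+\frac{\epsilon^2}{2\zeta}$ now gives (3).

Put $\bar v_i=\max\{0,\bar f_{1,i},\dots,\bar f_{K,i}\}$. For an objective update, the surrogate version of (1) is the Fritz John condition at $\bar\theta_i$. For a feasible update, it is the optimality condition for minimizing a maximum, with $\alpha_0=0$.

In both cases $\bar\theta_i$ minimizes $\bar v_i$. Thus $\bar f_{k,i}(\bar\theta_i)\le\bar v_i(\theta_i)=v(\theta_i)+o(1)$ for $k\ge1$. If $v$ increases, apply (3) to an index $k\ge1$ with $f_k(\theta_{i+1})=v(\theta_{i+1})$. This gives the first line of (4).

Finally, $\bar\theta_i$ minimizes the $2\zeta$-strongly convex function $\sum_{k=0}^K\alpha_k\bar f_{k,i}$ over $\Theta$, and $\alpha_k\bar f_{k,i}(\bar\theta_i)\ge0$ for $k\ge1$. Comparison with $\theta_i$ gives

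$$\alpha_0\big(\bar f_{0,i}(\bar\theta_i)-\hat f_{0,i}\big)\le\bar v_i(\theta_i)-\zeta\|d_i\|^2.$$

If the right side is nonnegative, the bound in the second line of (4) holds directly. Otherwise $\bar f_{0,i}(\bar\theta_i)<\hat f_{0,i}=f_0(\theta_i)+o(1)$, and that line follows from (3) with $k=0$. ∎
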